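# On the exact convergence rate of Gaussian importance sampling with randomly shifted lattice rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly shifted lattice rules are often combined with importance sampling to improve on the Monte Carlo rate for Gaussian integrals. For optimal drift importance sampling (ODIS) and Laplace importance sampling (LapIS), existing theorems give sufficient conditions for an order of at most one. We determine the error for individual integrands. Write the integral as $\int f$ in coordinates in which the proposal is standard normal. Up to powers of $\log N$, the mean error of a component-by-component lattice rule with $N$ points equals the maximum of $|f|$ on the sphere of radius $\sqrt{2\log N}$. This holds under a derivative bound whenever the maximum decays regularly with a noninteger order, however large. Above order $1/2$ it also holds for the root mean square error. We deduce a necessary and sufficient convergence condition for LapIS. For strictly log-concave integrands we show that ODIS has error $o(N^{-1})$, and we find the sharp constant in the gain.

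**Key words.** Importance sampling, quasi-Monte Carlo, lattice rules, inverse theorems

## 1. Introduction

Monte Carlo integration with $N$ samples has root mean square error (RMSE) $O(N^{-1/2})$ when the variance is finite. Many problems in finance and statistics ask for
$$I=\int_{\mathbb R^d}G(z)\varphi_\Sigma(z)\,dz,$$
where $\varphi_\Sigma$ is the $N(0,\Sigma)$ density and often $G=e^g$. A common way to accelerate the computation is to recenter and rescale the Gaussian by importance sampling, and then apply a randomly shifted lattice rule [7].

Zheng, Wang and Wang [17, Theorem 3.5] studied ODIS and LapIS with the component-by-component (CBC) lattices of Nichols and Kuo [11]. They assume subquadratic growth of $g$ and, for LapIS, an eigenvalue condition. Their RMSE bound is
$$O(N^{-1+1/\alpha^2+\delta})\quad\text{for every }\delta>0,\tag{1.1}$$
where $\alpha^2>2$ is a parameter of the function space. He, Wang and Wang [4, Theorem 4.4] allow any proposal covariance $\Gamma$ and derivatives of $G$ of size $e^{M|z|^2}$. They obtain $O(N^{-\min(\gamma,1)+\delta})$ when $\gamma=\lambda_{\min}(\Gamma)(1/\lambda_{\max}(\Sigma)-2M)>1/2$.

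Related upper bounds rest on growth conditions like that of Owen [14]. See [5] for scrambled nets and [3] for $L^p$ errors. Liu [8] derived the Fourier decay under Owen's condition, and from it lattice rules with RMSE $O(N^{-r}\log^{rd}N)$ for $1/2<r<1$. He also gave higher-order Fourier estimates in one dimension. Wider or specially designed proposals are known to smooth the integrand at the boundary and to speed up convergence [1, 6, 9, 13, 15].

These results do not say how large the error of ODIS or LapIS actually is for a given $G$. We answer this question for the estimators and lattices of [17]. Theorem 3.5 gives matching upper and lower bounds, with the following consequences for smooth $g$.

- If $g$ is subquadratic and $z_\star$ is the mode, LapIS has RMSE $N^{-\rho+o(1)}$ with $\rho=1/(1-\lambda_{\min}(\Sigma\nabla^2g(z_\star)))$, whenever $\rho>1/2$ is not an integer.
- For such $g$, the bound (1.1) holds for LapIS **if and only if** $-\nabla^2g(z_\star)\preceq\Sigma^{-1}/(\alpha^2-1)$.
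- If $g$ is strictly concave, ODIS has error at most $N^{-1}\exp(-(\kappa-o(1))\sqrt{2\log N})$, with an explicit $\kappa>0$ that cannot be increased.

Our upper bound uses a standard dyadic decomposition, and for pure powers in $L^2$ it is close to [8]. The main new step is the converse, which recovers the tail of an integrand from its lattice error. For explicit endpoint singularities in one dimension, exact errors go back to Navot [10]. We know of no such converse for general multivariate integrands. The proof borrows its differences from Richardson extrapolation, and inverts them in the manner of Marchaud's inequality.

Section 2 collects the background. Section 3 proves the main results, Section 4 applies them to the two models of [17], and Section 5 concludes. Two lattice lemmas are proved in the Appendix.

## 2. Preliminaries

The dimension $d$ is fixed. Positive constants $C,c$ may change from line to line, and never depend on $N$ or on the scale variables $t,n,k$. We write $X\lessapprox Y$ if $X\le C(\log N)^CY$ for all large $N$, with $\log t$ in place of $\log N$ for functions of $t$. The symbol $\approx$ means that this holds in both directions, and $\asymp$ means equality up to constants. For multi-indices, $|k|=\sum_jk_j$, and $\mathbb N=\{1,2,\dots\}$.

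### 2.1. Randomly shifted lattice rules

The size $N\ge2$ runs through a set that meets $[t,2t]$ for all large $t$, such as all integers, the primes or the powers of two. Let the generating vector $\xi\in\mathbb Z^d$ have components coprime to $N$. On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ put
$$\mathcal P_N=\{i\xi/N:0\le i<N\},\qquad \mathcal P_N^\perp=\{h\in\mathbb Z^d\setminus\{0\}:h\cdot\xi\equiv0\bmod N\}.$$
For $F\in L^1(\mathbb T^d)$, the error at the shift $\Delta$ is
$$E_N(\Delta)=\frac1N\sum_{y\in\mathcal P_N}F(y+\Delta)-\int_{\mathbb T^d}F .$$
We write $\|E_N\|_p$ for its $L^p$ norm under a uniform shift, so that $\|E_N\|_2$ is the RMSE. The function $E_N$ is $\mathcal P_N$-periodic. Its Fourier coefficients equal $\hat F(h)$ on $\mathcal P_N^\perp$ and vanish elsewhere.

Let $\bar h=\prod_j\max(1,|h_j|)$, and let $Z_N=\min_{h\in\mathcal P_N^\perp}\bar h\le N$ be the Zaremba index. We call the family of lattices *good* if $Z_N\gtrapprox N$. Write $\langle u_j\rangle$ for the distance from $u_j$ to $\mathbb Z$, and put $P(u)=\prod_j\langle u_j\rangle$. The set $\{P>0\}$ is partitioned into the cells
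$$\mathcal C_k=\{u:2^{-k_j-1}<\langle u_j\rangle\le2^{-k_j}\text{ for all }j\},\qquad k\in\mathbb N^d .$$

**Lemma 2.1.** *For a good family:*

*(a) uniformly over axis-parallel boxes in $\mathbb T^d$, a box of volume $V$ contains $\lessapprox1+NV$ lattice points;*

*(b) $\sum_{y\in\mathcal P_N\setminus\{0\}}1/P(y)\lessapprox N$;*

*(c) $\sum_{h\in\mathcal P_N^\perp}\bar h^{-s}\lessapprox N^{-s}$ for each $s>1$.*

**Lemma 2.2.** *The CBC lattices of [11, 17], built with the weight function $\exp(-x^2/(2\alpha^2))$ for any fixed $\alpha^2>2$ and any fixed positive weights, form a good family.*

From now on the family is assumed to be good.

### 2.2. Importance sampling

Take the proposal $N(\mu,\Gamma)$ with $\Gamma=LL^T$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set
$$f(x)=|\det L|\,G(\mu+Lx)\,\varphi_\Sigma(\mu+Lx),\qquad F(u)=\frac{f(x)}{\prod_j\varphi(x_j)},\quad u_j=\Phi(x_j).$$
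We assume $f\in L^1$. Then $I=\int f=\int F$, and $E_N$ is the error of the importance sampling estimator. Mills' ratio gives $\langle u_j\rangle\asymp\varphi(x_j)/(1+|x_j|)$, and hence
$$1/P(u)\asymp e^{|x|^2/2}\prod_j(1+|x_j|).\tag{2.1}$$

For $G=e^g$, let $z_\star$ maximize $g(z)-\frac12z^T\Sigma^{-1}z$. Both ODIS and LapIS take $\mu=z_\star$. ODIS takes $\Gamma=\Sigma$. LapIS takes $\Gamma=\Sigma_\star=(\Sigma^{-1}-\nabla^2g(z_\star))^{-1}$, which is assumed positive definite. Since $\nabla g(z_\star)=\Sigma^{-1}z_\star$, in both cases
$$f(x)=f(0)\exp\big(-\tfrac12w^T\Sigma^{-1}w-B(w)\big),\qquad w=Lx,\tag{2.2}$$
where $B(w)=g(z_\star)+\nabla g(z_\star)^Tw-g(z_\star+w)$.

## 3. Main results

### 3.1. The tail of the integrand

For $t\ge1$ define
$$R_t=\sqrt{2\log t},\qquad T(t)=\max_{|x|=R_t}|f(x)|,\qquad \rho_f=-\limsup_{t\to\infty}\frac{\log T(t)}{\log t}.\tag{3.1}$$
These quantities do not depend on the choice of the square root $L$.

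An *envelope of order* $\rho>0$ is a function $\varepsilon(t)=t^{-\rho}\ell(t)$ on $[1,\infty)$, where $\ell$ is positive, continuous and slowly varying. The last condition means that $\ell(st)/\ell(t)\to1$ for each $s>0$. Potter's bounds [2, Theorem 1.5.6] state that, for each $\eta>0$,
$$C^{-1}(t/s)^{-\rho-\eta}\le\varepsilon(t)/\varepsilon(s)\le C(t/s)^{-\rho+\eta},\qquad1\le s\le t.\tag{3.2}$$

**Assumption 3.1 (Envelope).** There are an envelope $\varepsilon$ of order $\rho$, an integer $m>\rho$ and constants $A,c_0\ge0$ such that, for all $a\in\{0,\dots,m\}^d$, the derivative $D^af$ is continuous and
$$|D^af(x)|\le A(1+|x|)^{c_0}\,\varepsilon(e^{|x|^2/2}).$$

Here $G$ may change sign, and for $\rho<1$ only mixed first derivatives are needed. The next condition involves neither the proposal nor a rate.

**Assumption 3.2 (Smooth logarithm).** $G=e^g$ with $g\in C^\infty$, and for every $a$ there is $C_a$ such that $|D^ag(z)|\le C_a(1+|z|+|g(z)|)^{C_a}$.

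**Lemma 3.3.** *(a) Under Assumption 3.1 there is an envelope $W(t)=(1+\log t)^c\varepsilon(t)$ such that*
$$|D^aF(u)|\le C\,\frac{W(1/P(u))}{P(u)}\prod_j\langle u_j\rangle^{-a_j},\qquad a\in\{0,\dots,m\}^d.\tag{3.3}$$

*(b) If Assumption 3.2 holds and $T\lessapprox\varepsilon$ for an envelope of order $\rho$, then Assumption 3.1 holds for every $m>\rho$.*

*Proof.* (a) We have $\partial_{u_j}=\varphi(x_j)^{-1}\partial_{x_j}$. By induction, $D^aF$ is $\prod_j\varphi(x_j)^{-a_j-1}$ times a combination of the $D^{a'}f$, $a'\le a$, with polynomial coefficients. Also $1/\varphi(x_j)\le C/\langle u_j\rangle$. By (2.1) and (3.2), $|x|^2\le C\log(1/P)$ and $\varepsilon(e^{|x|^2/2})\le C(1+|x|)^c\varepsilon(1/P)$. This gives (3.3).

(b) The chain rule gives $|D^af|\le C(1+|x|+|\log f|)^cf$. By hypothesis $f=Ue^{-s}$, where $s(x)\ge0$ and $U=C(1+|x|)^c\varepsilon(e^{|x|^2/2})$. The claim follows because $|\log U|\le C(1+|x|^2)$ and $(1+s)^ce^{-s}$ is bounded. ∎

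### 3.2. Two-sided error bounds for importance sampling

To bound the error from below, we take shifts near $0$ and isolate the term $y=0$ of the lattice sum. At the scale of such a shift, every other term is nearly polynomial in at least one variable. We therefore use differences that annihilate polynomials.

Let $\Omega=\{s\in\mathbb R^d:1/2<|s_j|\le1\text{ for all }j\}$. To $U\in L^1(\mathbb T^d)$ attach the sequence in $L^1(\Omega)$ given by
$$U^{[k]}(s)=2^{-|k|}U(2^{-k_1}s_1,\dots,2^{-k_d}s_d),\qquad k\in\mathbb N^d,$$
with $U^{[k]}=0$ for all other $k\in\mathbb Z^d$. Its norm is $\|U^{[k]}\|=\int_{\mathcal C_k}|U|$. Let $\tau_j$ be the shift that replaces the index $k$ by $k-e_j$, and let $(\mathcal DU)_k$ be the result of applying
$$\mathcal D=\prod_{j=1}^d\prod_{i=1}^m(1-2^{-i}\tau_j)$$
to this sequence. It vanishes unless $k\in\mathbb N^d$, and it has two further properties.

- It involves only the values of $U$ on the box $\mathcal B_k=\{u:\langle u_j\rangle\le2^{m-k_j}\text{ for all }j\}$, and $\|(\mathcal DU)_k\|\le C\int_{\mathcal B_k}|U|$.
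- It vanishes if, for some $j$ with $k_j>m$, the function $U$ is a polynomial of degree less than $m$ in $u_j\in[-2^{m-k_j},2^{m-k_j}]$. Indeed, $1-2^{-i}\tau_j$ annihilates the term $u_j^{i-1}$.

For $n\ge d$ put
$$M_n=\max_{|k|=n}\|F^{[k]}\|,\qquad S_n=\sum_{|k|=n}\|(\mathcal DF)_k\|.$$
By (3.3), $M_n\le CW(2^n)$ and $S_n\le Cn^c\varepsilon(2^n)$.

**Lemma 3.4.** *Let Assumption 3.1 hold.*

*(a) If $n>md$ and $N\le2^n$, then*
$$S_n\le Cn^c\big(\|E_N\|_1+N2^{-n}\varepsilon(2^n)\big).$$

*(b) If $0\le q<m$ is an integer with $\sum_nn^d2^{qn}W(2^n)<\infty$, then*
$$M_n\le C\sum_{n'\ge d}\min\big(2^{q(n'-n)},2^{(q+1)(n'-n)}\big)S_{n'}.$$

*(c) If $t$ is large, $\Theta\ge1$ and $T(t)\ge\varepsilon(t)/\Theta$, then $M_n\gtrapprox\Theta^{-d-1}\varepsilon(t)$ for some $n$ with $2^n\approx t$. The constants do not depend on $\Theta$.*

*Proof.* (a) Fix $k\in\mathbb N^d$ with $|k|=n$. With $F_y=F(y+\cdot)$, we have
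$$F=NI+NE_N-\sum_{y\in\mathcal P_N\setminus\{0\}}F_y .$$
Some $k_j$ exceeds $m$, so $\mathcal D$ removes the constant. By the periodicity of $E_N$ and Lemma 2.1(a),
$$N\int_{\mathcal B_k}|E_N|=\int_{\mathbb T^d}|E_N(u)|\,\#\{y\in\mathcal P_N:u\in y+\mathcal B_k\}\,du\le Cn^c\|E_N\|_1.\tag{3.4}$$

Now fix $y\ne0$, and put
$$J=\{j:\langle y_j\rangle\ge2^{m+2-k_j}\},\qquad X=\prod_{j\in J}2^{k_j}\langle y_j\rangle,\qquad Y(u)=\prod_{j\notin J}2^{k_j}\langle y_j+u_j\rangle .$$
Then $1\le X\le2^n$ and $X\ge c2^nP(y)$. On $\mathcal B_k$, each factor of $Y$ is at most $2^{m+3}$. For $j\in J$ we have $k_j>m$, and $\langle y_j+u_j\rangle\asymp\langle y_j\rangle$ on $\mathcal B_k$.

Let $\Pi_j$ take the Taylor polynomial of degree $m-1$ at $u_j=0$, and set $U=\prod_{j\in J}(1-\Pi_j)F_y$. Then $(\mathcal DF_y)_k=(\mathcal DU)_k$. Apply the integral form of the Taylor remainder in each variable of $J$, and then (3.3). On $\mathcal B_k$ this gives
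$$|U|\le CX^{-m}\,\frac{2^n}{XY}\,W\Big(\frac{2^n}{XY}\Big).$$
Since $m>\rho$, two applications of (3.2) to $W$ give
$$W\big(2^n/(XY)\big)\le CY^{\rho/2}W(2^n/X)\le CY^{\rho/2}X^mW(2^n).$$
Also $\int_{\mathcal B_k}Y^{\rho/2-1}\le C2^{-n}$. Therefore
$$\|(\mathcal DF_y)_k\|\le\frac{CW(2^n)}{X}\le\frac{C2^{-n}W(2^n)}{P(y)}.$$
Sum over $y$ by Lemma 2.1(b), add (3.4), and sum over the $O(n^{d-1})$ indices $k$.

(b) Write $\prod_{i=1}^m(1-2^{-i}\tau)^{-1}=\sum_{i=1}^m\nu_i(1-2^{-i}\tau)^{-1}$ in partial fractions. Expand the terms with $i>q$ in powers of $\tau$, and the others in powers of $\tau^{-1}$. The result is $\sum_{l\in\mathbb Z}\Psi(l)\tau^{-l}$, where
$$\Psi(l)=\sum_{i>q}\nu_i2^{il}\quad(l\le0),\qquad \Psi(l)=-\sum_{i\le q}\nu_i2^{il}\quad(l\ge1).$$
The product of this Laurent series with $\prod_i(1-2^{-i}\tau)$ is $1$, and $|\Psi(l)|\le C\min(2^{ql},2^{(q+1)l})$. Hence
$$F^{[k]}=\sum_{k'}\prod_j\Psi(k_j'-k_j)\,(\mathcal DF)_{k'}.$$
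The rearrangement is justified because $\sum_{k'}2^{q|k'|}\|F^{[k']}\|<\infty$. Now take norms, and bound the product of the minima by the minimum of the products.

(c) Let $x_0$ attain $T(t)$. Within distance $1/R_t$ of $x_0$ we have $e^{|x|^2/2}\asymp t$ and $|\nabla f|\le CR_t^{c_0}\varepsilon(t)$. So $|f|\ge\varepsilon(t)/(2\Theta)$ on the ball of radius $cR_t^{-c_0-1}/\Theta$ about $x_0$. The integral of $|f|$ over this ball is $\gtrapprox\Theta^{-d-1}\varepsilon(t)$. By (2.1), the image of the ball under $\Phi$ lies in cells with $2^{|k|}\approx t$. There are $O(\log^dt)$ such cells, and one of them carries the required mass. ∎

**Theorem 3.5.** *Let Assumption 3.1 hold, and let $1\le p\le\infty$.*

*(i) If $\rho>1-1/p$, then $\|E_N\|_p\lessapprox\varepsilon(N)$. This also holds for $\rho=1-1/p$ if $\ell(t)=e^{-\kappa R_t}$ with $\kappa>0$.*

*(ii) If $\rho\notin\mathbb N$ and $T\gtrapprox\varepsilon$, then $\|E_N\|_1\gtrapprox\varepsilon(N)$. Thus, for every $p$ covered by (i),*
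$$\|E_N\|_p\approx\max_{|x|=\sqrt{2\log N}}|f(x)|.\tag{3.5}$$

*(iii) If $\rho\notin\mathbb N$ and $T(t)=t^{-\rho+o(1)}$, then $\|E_N\|_1=N^{-\rho+o(1)}$. If this hypothesis holds only along a sequence $t\to\infty$, the conclusion holds along a sequence $N\to\infty$.*

*Proof.* (i) Choose a smooth partition of unity $(\chi_l)_{l\ge1}$ on $\mathbb T\setminus\{0\}$, with $\chi_l$ supported in $\{2^{-l-1}\le\langle u\rangle\le2^{-l+1}\}$ and $|\chi_l^{(i)}|\le C_i2^{il}$. Let $F_k=F\prod_j\chi_{k_j}(u_j)$, let $E_{N,k}$ be its lattice error, and put $n=|k|$. The support of $F_k$ lies in a box of volume $C2^{-n}$, and (3.3) gives
$$|D^aF_k|\le C2^nW(2^n)\,2^{a\cdot k}.$$

First suppose $2^n\le N$. Integrating by parts $m$ times in each variable with $h_j\neq0$ yields $|\hat F_k(h)|\le CW(2^n)2^{mn}\bar h^{-m}$. Let $s$ be the exponent conjugate to $\max(p,2)$. Then $ms>1$, because $p=\infty$ forces $m\ge2$. The Hausdorff–Young inequality, Lemma 2.1(c) and (3.2) give
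$$\|E_{N,k}\|_p\le\Big(\sum_{h\in\mathcal P_N^\perp}|\hat F_k(h)|^s\Big)^{1/s}\lessapprox(2^n/N)^mW(2^n)\le CW(N).$$
There are $O(\log^dN)$ such indices $k$.

Now suppose $2^n>N$. Then $\|E_{N,k}\|_1\le2\|F_k\|_1\le CW(2^n)$, while Lemma 2.1(a) gives $\|E_{N,k}\|_\infty\lessapprox(2^n/N)W(2^n)$. By interpolation, these indices contribute
$$\lessapprox\sum_{2^n>N}n^{d-1}(2^n/N)^{1-1/p}W(2^n).$$
If $\rho>1-1/p$, the sum is $\lessapprox\varepsilon(N)$ by (3.2). At the endpoint, the same follows from $\sum_{n\ge n_0}n^ce^{-b\sqrt n}\le Cn_0^{c+1}e^{-b\sqrt{n_0}}$ for $b>0$.

(ii) and (iii). We first prove that there is $K$ such that, for all large $t$ and all $\Theta\ge\log t$,
$$T(t)\ge\varepsilon(t)/\Theta\ \text{ and }\ N\le t\Theta^{-K}\quad\Longrightarrow\quad\|E_N\|_1\ge\Theta^{-K}\varepsilon(t).\tag{3.6}$$
Powers of $\Theta$ absorb constants and powers of $\log t$. So Lemma 3.4(c) gives $n$ with $2^n\approx t$ and $M_n\ge\Theta^{-c}\varepsilon(2^n)$.

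Apply Lemma 3.4(b) with $q=\lfloor\rho\rfloor$. Since $q<\rho<q+1$, (3.2) provides $\eta>0$ such that
$$\Theta^{-c}\le\sum_{n'}2^{-2\eta|n'-n|}\,S_{n'}/\varepsilon(2^{n'}).$$
Hence some $n'$ satisfies $S_{n'}/\varepsilon(2^{n'})\ge2^{\eta|n'-n|}\Theta^{-c}$. The left side is at most $Cn'^c\le Cn^c2^{\eta|n'-n|/2}$, so $2^{|n'-n|}\le\Theta^c$. Thus
$$t\Theta^{-c}\le2^{n'}\le t\Theta^c,\qquad n'\le\Theta^c,\qquad S_{n'}\ge\Theta^{-c}\varepsilon(2^{n'}).$$
If $N\le t\Theta^{-K}$, then $N2^{-n'}\le\Theta^{c-K}$. For large $K$, Lemma 3.4(a) therefore applies at $n'$ and gives
$$\|E_N\|_1\ge(\Theta^{-c}-\Theta^{c-K})\,\varepsilon(2^{n'}),$$
with $c$ independent of $K$. Together with (3.2), this proves (3.6).

For (ii), take $\Theta=(\log t)^{c_1}$ with $c_1$ large, and $t=N(\log N)^{c_1K+1}$. For (iii), take $\Theta=t^\delta$ and $t^{1-K\delta}/2\le N\le t^{1-K\delta}$, and let $\delta\to0$. The matching upper bound is (i). ∎

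The next theorem needs no regularity of the tail, and it also treats integer orders. Part (i) is a moment condition of a familiar kind (see [16]) and is included for completeness.

**Theorem 3.6.** *Let Assumption 3.2 hold, and let $1\le p<\infty$.*

*(i) If $\rho_f<1-1/p$, then $\|E_N\|_p=\infty$ for every $N$.*

*(ii) If $\rho_f>1-1/p$, then*
$$\limsup_{N\to\infty}\frac{\log\|E_N\|_p}{\log N}\le-\rho_f .$$
*If $\rho_f\notin\mathbb N$, equality holds, and this upper limit is a limit whenever the one in (3.1) is.*

*(iii) Let $\rho=\rho_f\in\mathbb N$ and $0<\beta<2$. Suppose that $\omega=\limsup_{t\to\infty}R_t^{-\beta}\log(t^\rho T(t))$ is finite and nonzero. Then*
$$\limsup_{N\to\infty}R_N^{-\beta}\log\big(N^\rho\|E_N\|_p\big)=\omega .$$

*In particular, for $1/2<r\le1$, the RMSE is $O(N^{-r+\delta})$ for every $\delta>0$ if and only if $\rho_f\ge r$.*

*Proof.* (i) Choose $\rho_f<r<1-1/p$. There are arbitrarily large $x_0$ with $\log f(x_0)\ge-r|x_0|^2/2$. At points within distance $1$ of $x_0$ where $|\log f+r|x_0|^2/2|\le1$, Assumption 3.2 gives $|\nabla\log f|\le|x_0|^c$ with $c\ge1$. So $\log f\ge-r|x_0|^2/2-1$ on the ball of radius $|x_0|^{-c}$ about $x_0$. Hence
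$$\int F^p\ge C^{-1}|x_0|^{-cd}e^{(p-1-pr)|x_0|^2/2},$$
and the right side is unbounded. Finally, $E_N+I\ge F/N\ge0$.

(ii) If $\rho_f=\infty$, apply Lemma 3.3(b) and Theorem 3.5(i) with $\varepsilon(t)=t^{-\rho}$ for arbitrarily large $\rho$. Otherwise set
$$C_\delta=\sup_{t\ge1}t^{\rho_f-\delta}T(t),\qquad \ell(t)=\inf_{0<\delta\le1}C_\delta t^\delta .$$
The function $s\mapsto\log\ell(e^s)$ is Lipschitz, concave, nondecreasing and $o(s)$. Its increments therefore tend to zero, so $\ell$ is slowly varying. Since $T(t)\le t^{-\rho_f}\ell(t)$, Lemma 3.3(b) and Theorem 3.5(i), (iii) apply.

(iii) Put $\varepsilon_s(t)=t^{-\rho}\exp(sR_t^\beta)$. For every $\delta>0$, Assumption 3.1 holds with $\varepsilon=\varepsilon_{\omega+\delta}$ and $m=\rho+1$. So Theorem 3.5(i) gives "$\le$".

Suppose the inequality is strict. Then, for some $0<\eta<|\omega|$ and all large $N$,
$$\|E_N\|_1\le\varepsilon_{\omega-(\rho+1)\eta}(N).$$
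Fix $\delta<\eta/(2d+3)$. Apply Lemma 3.4(a) with $N\asymp2^n\exp(-\eta R_{2^n}^\beta)$. Since $R_N/R_{2^n}\to1$, we get
$$S_n\le C\varepsilon_s(2^n),\qquad s=\omega-\eta+2\delta .$$
Both $s$ and $\omega+\delta$ have the sign of $\omega$.

Now use Lemma 3.4(b), with $q=\rho$ if $\omega<0$ and $q=\rho-1$ if $\omega>0$. Its summability condition holds in both cases. With $v_n=\exp(sR_{2^n}^\beta)$, it bounds $2^{\rho n}M_n$ by a constant times
$$\sum_{n'\ge n}v_{n'}+\sum_{n'<n}2^{n'-n}v_{n'}\quad(\omega<0),\qquad\sum_{n'\ge n}2^{n-n'}v_{n'}+\sum_{n'<n}v_{n'}\quad(\omega>0).$$
Each expression is $O(nv_n)$, so $M_n\le Cn\,\varepsilon_s(2^n)$.

On the other hand, $T(t)\ge\varepsilon_{\omega-\delta}(t)$ for arbitrarily large $t$. Lemma 3.4(c) with $\Theta=\exp(2\delta R_t^\beta)$ then gives $M_n\gtrapprox\varepsilon_{\omega-(2d+1)\delta}(t)$ for some $n$ with $2^n\approx t$. This is a contradiction, because $\omega-(2d+1)\delta>s$.

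In the last assertion, sufficiency is (ii). Necessity follows from (i) if $\rho_f<1/2$, and from (ii) with $p=1$ if $1/2\le\rho_f<r$. ∎

Some restriction at integer orders is unavoidable. For constant $G$, ODIS has $\rho_f=1$ and zero error.

### 3.3. Exact rates of LapIS and ODIS

**Theorem 3.7.** *Let Assumption 3.2 hold, and let $g(z)=o(|z|^2)$. Put*
$$\rho_L=\frac1{1-\lambda_{\min}(\Sigma\nabla^2g(z_\star))}.$$
*If $\rho_L>1/2$, the RMSE of LapIS is at most $N^{-\rho_L+o(1)}$, with equality if $\rho_L\notin\mathbb N$. For $\alpha^2>2$, LapIS satisfies (1.1) if and only if*
$$-\nabla^2g(z_\star)\preceq\frac{\Sigma^{-1}}{\alpha^2-1}.\tag{3.7}$$

*Proof.* We have $\log f(x)=-\frac12x^TL^T\Sigma^{-1}Lx+o(|x|^2)$. The matrix $L^T\Sigma^{-1}L$ is similar to $\Sigma_\star\Sigma^{-1}=(I_d-\Sigma\nabla^2g(z_\star))^{-1}$. So $\log T(t)/\log t\to-\rho_L$. Condition (3.7) is equivalent to $\rho_L\ge1-1/\alpha^2$. Now apply Theorem 3.6. ∎

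**Remark 3.8.** Assumption 3.3 of [17] reads $-\lambda_{\min}(\nabla^2g(z_\star))\lambda_{\max}(\Sigma_\star)<1/\alpha$. With $1/\alpha^2$ on the right, as in the examples of that paper, it implies (3.7). With $1/\alpha$ it is not sufficient. For $d=1$, $\Sigma=1$, $g=-\frac12\log\cosh z$ and $\alpha=2$, it would give the order $3/4$, whereas the true order is $2/3$.

Theorem 3.5 of [17] lists no derivative bounds, but its proof places the integrand in a space of mixed first derivatives. Under the explicit bounds of [4], our Assumption 3.1 holds with $m=1$ for every positive
$$\rho<\min\{1,\lambda_{\min}(\Gamma(\Sigma^{-1}-2MI_d))\}.$$
This eigenvalue is at least $\gamma$. So Theorem 3.5(i) contains the rate of [4, Theorem 4.4] without extra smoothness.

**Theorem 3.9.** *Let Assumption 3.2 hold, and let $g$ be strictly concave. Then the limit*
$$\kappa=\lim_{R\to\infty}\frac1R\min\{B(w):w^T\Sigma^{-1}w=R^2\}$$
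*exists in $(0,\infty]$. For every $1\le p\le\infty$, ODIS satisfies*
$$\limsup_{N\to\infty}\frac{\log(N\|E_N\|_p)}{\sqrt{2\log N}}=-\kappa.\tag{3.8}$$

*Proof.* The function $B$ is convex, vanishes at $0$ and is positive elsewhere. So the quotient defining $\kappa$ is positive and nondecreasing in $R$.

By (2.2), $T(t)\le Ct^{-1}e^{-\kappa'R_t}$ for every $0<\kappa'<\kappa$. Lemma 3.3(b) and the endpoint $\rho=1$, $p=\infty$ of Theorem 3.5(i) give "$\le$" in (3.8). If $\kappa<\infty$, then $\log(tT(t))/R_t\to-\kappa$, and Theorem 3.6(iii) with $\beta=p=1$ gives "$\ge$". ∎

Thus ODIS beats $N^{-1}$ by more than any power of $\log N$, uniformly over almost all shifts. If in addition $g=o(|z|^2)$ and $\nabla^2g(z_\star)\neq0$, then $\rho_L<1$, and LapIS is asymptotically slower than ODIS by a power of $N$.

### 3.4. Wider distributions as the proposal

Widening the proposal removes the eigenvalue condition without changing the lattice. The smoothing effect is known [6, 9, 13], and our bounds quantify it.

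**Corollary 3.10.** *Let Assumption 3.2 hold, and let $\rho_f>0$.*

*(i) Replacing $\Gamma$ by $s\Gamma$ replaces $\rho_f$ by $s\rho_f$ in Theorem 3.6.*

*(ii) With $s=\log N$, we have $\|E_N\|_\infty=O(N^{-r})$ for every $r$.*

*(iii) The same bound holds with $s=1$ if $\varphi,\Phi$ are replaced by a Student $t$ density and distribution function, with any $\nu>0$ degrees of freedom.*

*Proof.* The new integrand is $f_s(x)=s^{d/2}f(\sqrt s\,x)$, which gives (i).

Fix $0<\rho'<\rho_f$. By Lemma 3.3(b), every derivative of $f$ is $O(e^{-\rho'|x|^2/2})$. So $|D^af_s|\le Cs^{(d+|a|)/2}e^{-r|x|^2/2}$ once $s\rho'\ge r$. For fixed $\varepsilon,m,c_0$, the bound in Theorem 3.5(i) is linear in $A$. Since $r>1$ is arbitrary, (ii) follows.

In (iii), $D^aF$ is a combination of derivatives of $f$ with polynomially growing coefficients, and $1/P(u)\le C(1+|x|)^{d\nu}$. Hence (3.3) holds with $W(t)=t^{-r}$ for all $r$ and $m$. The proof of Theorem 3.5(i) uses no other property of $F$. ∎

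## 4. Examples

### 4.1. Generalized linear mixed model

In the Poisson model of [7, 17], up to an additive constant,
$$g(z)=\sum_{j=1}^d\big(y_j(z_j+\beta_0)-e^{z_j+\beta_0}\big),\qquad\Sigma_{ij}=\frac{\sigma^2\vartheta^{|i-j|}}{1-\vartheta^2},\quad0<\vartheta<1,$$
where the $y_j$ are observed counts. Put $c_j=e^{z_{\star j}+\beta_0}$. The matrix $\Sigma\operatorname{diag}(c_j)$ has positive entries. By the Perron–Frobenius theorem, its largest eigenvalue $\lambda$ is simple and has a positive eigenvector $v$. We normalize it by $v^T\Sigma_\star^{-1}v=1$.

**Theorem 4.1.** *For all data and parameters, and for $1\le p\le1+1/\lambda$, LapIS satisfies*
$$\|E_N\|_p\approx N^{-1/(1+\lambda)}\exp\big(-\kappa_L\sqrt{2\log N}\big)\tag{4.1}$$
*with $\kappa_L=\sum_jc_jv_j$. For larger $p$ the norm is infinite. ODIS satisfies (3.8) with $\kappa=\min_jc_j/\sqrt{(\Sigma^{-1})_{jj}}$.*

*Proof.* Assumption 3.2 holds because $e^{z_j+\beta_0}\le C(1+|z|)+|g(z)|$. Here $B(w)=\sum_jc_j(e^{w_j}-1-w_j)$. Put $B_0(w)=\sum_jc_j|w_j|$. Then $B\ge B_0-C$ everywhere, and $B\le B_0$ on the negative orthant.

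For LapIS, the smallest eigenvalue of $L^T\Sigma^{-1}L$ is $\rho=1/(1+\lambda)\in(0,1)$. It is simple, with unit eigenvector $e=L^{-1}v$. For $|x|=R$, write $x=se+x'$ with $x'\perp e$, so that $|s|\ge R-|x'|$. The function $B_0$ is Lipschitz and positively homogeneous. So (2.2) gives, for some $\eta>0$,
$$\log f(x)\le-\tfrac12\rho R^2-\eta|x'|^2-\kappa_LR+C|x'|+C\le-\tfrac12\rho R^2-\kappa_LR+C.$$
At $x=-Re$ this bound is attained up to a constant. Hence $T(t)\asymp t^{-\rho}e^{-\kappa_LR_t}$, and Lemma 3.3(b), Theorem 3.5 and Theorem 3.6(i) give the claims for LapIS.

For ODIS, the triangle inequality gives
$$\sqrt{w^T\Sigma^{-1}w}\le\sum_j|w_j|\sqrt{(\Sigma^{-1})_{jj}}\le B_0(w)/\kappa,$$
with equality along a negative coordinate axis. Apply Theorem 3.9. ∎

### 4.2. Rendleman–Bartter model

For the bond price in [17], let $z$ be the vector of Brownian values, so that $\Sigma_{ij}=\min(i,j)$. Up to an additive constant,
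$$g(z)=-\sum_{j=1}^d\log(1+r_j),\qquad r_j=r_0e^{-j\sigma^2/2+\sigma z_j},\quad r_0,\sigma>0.$$
Let $s_j=r_j/(1+r_j)$, evaluated at $z_\star$. Let $\lambda$ and $v$ be the Perron eigenvalue and eigenvector of $\sigma^2\Sigma\operatorname{diag}(s_j(1-s_j))$, normalized as before.

**Theorem 4.2.** *For every path construction $L$, the conclusions of Theorem 4.1 hold with*
$$\kappa_L=\sigma\min\Big\{\sum_js_jv_j,\ \sum_j(1-s_j)v_j\Big\},\qquad\kappa=\sigma\min_j\frac{\min(s_j,1-s_j)}{\sqrt{(\Sigma^{-1})_{jj}}}.$$

*Proof.* The function $g$ is strictly concave, and its derivatives of positive order are bounded. On all of $\mathbb R^d$ we have $B=B_0+O(1)$, where
$$B_0(w)=\sigma\sum_j\big((1-s_j)w_j^++s_jw_j^-\big).$$
The previous proof applies. The extremal direction is now whichever of $\pm v$ gives the smaller value of $B_0$ for LapIS, and a signed coordinate axis for ODIS. ∎

Taking the trace gives $\lambda\le\sigma^2d(d+1)/8$. For $\sigma=0.01$ and $d\le16$, the order of LapIS therefore lies between $0.996$ and $1$. This agrees with the nearly first-order convergence observed in [17].

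## 5. Conclusion

The lattice error of Gaussian importance sampling is governed by the size of the standardized integrand at radius $\sqrt{2\log N}$. This turns the sufficient conditions of [4, 17] into exact rates and a necessary and sufficient condition. It also shows that ODIS converges faster than $N^{-1}$ for strictly log-concave integrands.

Our constants depend on $d$, and we have not determined the powers of $\log N$ in (3.5). The lower bounds are proved for good lattices, which include the CBC lattices, and not for arbitrary generating vectors. At integer orders, sharpness is proved along a subsequence and requires a nonzero second-order term.

## 6. Appendix

*Proof of Lemma 2.1.* (a) Enlarge the box so that its sides $s_j\le1$ satisfy $\prod_js_j=\max(V,1/Z_N)$. Put $H_j=\lfloor1/s_j\rfloor\ge1/(2s_j)$, and consider the Fejér kernel
$$\prod_j\sum_{|h_j|<H_j}(1-|h_j|/H_j)e^{2\pi ih_ju_j}.$$
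It is nonnegative, and it is at least $c\prod_jH_j$ when $|u_j|\le s_j/2$ for all $j$. Its nonzero frequencies satisfy $\bar h<\prod_jH_j\le Z_N$, so every translate of it has lattice sum $N$. The box therefore contains at most $C_1N(V+1/Z_N)$ points.

(b) Let $Q=\lceil2C_1N/Z_N\rceil\lessapprox1$, and let $y\ne0$ be a lattice point. No coordinate of $y$ is zero. If $y$ has order at most $Q$, then $P(y)\ge Q^{-d}$. Otherwise $0,y,\dots,Qy$ are distinct and lie in a box of volume at most $Q^dP(y)$. The bound just proved then gives $Q/2\le C_1NQ^dP(y)$.

In both cases $P(y)\gtrapprox1/N$. So the nonzero lattice points occupy $O(\log^dN)$ cells, each with $2^{|k|}\lessapprox N$. By (a), each cell contributes $\lessapprox2^{|k|}(1+N2^{-|k|})\lessapprox N$ to the sum.

(c) This follows from the classical bound $\sum_{h\in\mathcal P_N^\perp}\bar h^{-s}=O(Z_N^{-s}(1+\log Z_N)^{d-1})$ for $s>1$ [12, Chapter 5]. ∎

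*Proof of Lemma 2.2.* Put $r=1-1/\alpha^2$. By [11], the squared shift-averaged worst-case error is
$$e^2=\sum_{h\in\mathcal P_N^\perp}\gamma_{\operatorname{supp}h}\prod_{h_j\ne0}\hat\theta(h_j),\qquad\hat\theta(h)=\frac1{\pi^2h^2}\int_{\mathbb R}\sin^2(\pi h\Phi(x))\,e^{x^2/\alpha^2}dx .$$
The $\gamma_{\mathfrak u}$ are fixed positive weights (the auxiliary weights, in the anchored space). Moreover $\hat\theta(h)\le C_2|h|^{-2r}$ [11, 17]. The CBC bound of [11] states that, for $1/(2r)<s\le1$,
$$e^2\le\Big(\frac1{\phi(N)}\sum_{\mathfrak u\ne\emptyset}\gamma_{\mathfrak u}^s\big(2C_2^s\zeta(2rs)\big)^{|\mathfrak u|}\Big)^{1/s},$$
where $\phi(N)\gtrapprox N$ is Euler's totient function. Taking $2rs=1+1/\log N$ gives $e^2\lessapprox N^{-2r}$.

For $h\ge1$, restrict the integral defining $\hat\theta(h)$ to $1/(4h)\le\Phi(x)\le1/(2h)$. On this set $\sin^2(\pi h\Phi(x))\ge1/2$ and $\varphi(x)\le C\sqrt{\log2h}/h$. Substituting $u=\Phi(x)$ gives $\hat\theta(h)\ge ch^{-2r}/\log 2h$. Keeping only the dual vector that attains $Z_N$, we obtain $e^2\gtrapprox Z_N^{-2r}$. Hence $Z_N\gtrapprox N$. ∎

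## References

1. A. Bartuska, Y. Liu and R. Tempone, *Median randomized quasi-Monte Carlo for nested integration*, arXiv:2610.12643.
2. N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.
3. J. Du and Z. He, *The $L_p$-error rate for randomized quasi-Monte Carlo self-normalized importance sampling of unbounded integrands*, arXiv:2511.10599.
4. Z. He, H. Wang and X. Wang, *Quasi-Monte Carlo and importance sampling methods for Bayesian inverse problems*, arXiv:2403.11374.
5. Z. He, Z. Zheng and X. Wang, *On the error rate of importance sampling with randomized quasi-Monte Carlo*, SIAM J. Numer. Anal., 61 (2023).
6. Y. Kazashi, Y. Suzuki and T. Goda, *Optimality of quasi-Monte Carlo methods and suboptimality of the sparse-grid Gauss–Hermite rule in Gaussian Sobolev spaces*, arXiv:2509.18712.
7. F. Y. Kuo, W. T. M. Dunsmuir, I. H. Sloan, M. P. Wand and R. S. Womersley, *Quasi-Monte Carlo for highly structured generalised response models*, Methodol. Comput. Appl. Probab., 10 (2008).
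8. Y. Liu, *Randomized quasi-Monte Carlo and Owen's boundary growth condition: a spectral analysis*, arXiv:2405.05181.
9. R. Nasdala and D. Potts, *Transformed rank-1 lattices for high-dimensional approximation*, arXiv:1805.09106.
10. I. Navot, *An extension of the Euler–Maclaurin summation formula to functions with a branch singularity*, J. Math. and Phys., 40 (1961).
11. J. A. Nichols and F. Y. Kuo, *Fast CBC construction of randomly shifted lattice rules achieving $O(n^{-1+\delta})$ convergence for unbounded integrands over $\mathbb R^s$ in weighted spaces with POD weights*, J. Complexity, 30 (2014).
12. H. Niederreiter, *Random Number Generation and Quasi-Monte Carlo Methods*, SIAM, 1992.
13. D. Ouyang, X. Wang and Z. He, *Quasi-Monte Carlo for unbounded integrands with importance sampling*, arXiv:2310.00650.
14. A. B. Owen, *Halton sequences avoid the origin*, SIAM Rev., 48 (2006).
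15. Z. Pan, D. Ouyang and Z. He, *Quasi-Monte Carlo integration over $\mathbb R^s$ with boundary-damping importance sampling*, arXiv:2509.07509.
16. M. K. Pitt, M.-N. Tran, M. Scharth and R. Kohn, *On the existence of moments for high dimensional importance sampling*, arXiv:1307.7975.
17. Z. Zheng, H. Wang and X. Wang, *On the convergence conditions of Laplace importance sampling with randomized quasi-Monte Carlo*, arXiv:2309.11025.
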